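# The Last Iterate of Interactive Imitation Learning: When Does It Beat Behavior Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning (IL) trains a policy on expert annotations of the states that the policy itself visits. Li and Zhang showed that, when annotations are counted per state, their algorithm Stagger improves on the guarantee of Behavior Cloning (BC) by a factor $R/\mu$, the range of returns divided by the recovery cost. Their theorem concerns a mixture of all past policies, whereas in practice one keeps the most recent policy. We determine the worst-case performance of that policy. With horizon $H$, a realizable class of $B$ deterministic policies, and $n\ge\tilde\Omega(H\log^2B)$ annotations, its expected suboptimality is

$$\tilde\Theta\left(\frac{H\log B}{n}\cdot\min\left\{R,\ \mu\sqrt{H\log^3B}\right\}\right)$$

whenever $\log B\gtrsim\log^2H$. In particular: (1) for small classes the last iterate does beat BC, with no stability assumption, but its horizon dependence is $H^{3/2}$, between the $H$ of the mixture and the $H^2$ of BC; (2) once $\log B\ge H^{1/3}$, its worst-case advantage over BC disappears, up to logarithms; (3) discarding annotations at a randomly chosen rate restores the mixture's rate, in expectation, at every round. The upper bound simulates the training run by a shallow decision tree. The lower bound uses an MDP that infers the round number from the learner's mistakes.

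## 1 Introduction

Imitation learning obtains a sequential decision-making policy from an expert's actions. Offline methods such as Behavior Cloning fit a fixed set of expert trajectories. Interactive methods such as DAgger [3] alternate between running the current policy and retraining on the expert's annotations of the states it reaches.

When cost is counted in trajectories, BC is minimax optimal [2]. Li and Zhang [1] showed that the picture changes when cost is counted in states. Their algorithm Stagger annotates one state per episode and has suboptimality $O(\mu H\log B/n)$ after $n$ annotations. The guarantee of BC with the same number of annotated states is $O(RH\log B/n)$.

The policy in their theorem is a *first-step mixture*: each test episode is handed to a uniformly random past iterate. The object a practitioner keeps, and the one evaluated in the experiments of [1], is the current policy. With i.i.d. data the distinction is harmless, since every consistent policy generalizes. With interactive data, a new annotation can steer the policy into states that no earlier iterate visited. Existing guarantees for the last policy therefore assume that the state distribution is stable under changes of policy [4, 5]. Recoverability provides no such stability. This raises the question:

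> *Does the policy that Stagger holds after $n$ annotations beat Behavior Cloning, and by how much?*

We answer it in the deterministically realizable setting. Our contributions are:

1. We show that every iterate satisfies BC's guarantee (Theorem 3). After a burn-in, every iterate also has expected suboptimality $\tilde O(\mu H^{3/2}\log^{5/2}B/n)$ (Theorem 4). To our knowledge, this is the first last-iterate bound for a general finite class that improves on BC using recoverability alone.
2. We construct MDPs on which the smaller of these two bounds is attained (Theorem 5). The exponents $3/2$ and $5/2$ are both tight.
3. We observe that a one-line change gives every iterate the expected suboptimality $O(\mu H\log B/n)$ (Proposition 7).

For $\mu=1$ and $R=H$, the guarantees compare as follows, up to logarithms.

| Policy | Suboptimality with $n$ annotated states |
|---|---|
| Behavior Cloning [2] | $H^2\log B/n$ |
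| Stagger, mixture of iterates [1] | $H\log B/n$ |
| **Stagger, last iterate (tight)** | $\min\{H^2\log B,\ H^{3/2}\log^{5/2}B\}/n$ |
| **Thinned Stagger, last iterate** | $H\log B/n$ |

## 2 Preliminaries

**Basic notation.** Logarithms are natural, and $[n]=\{1,\dots,n\}$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\log n$.

**Episodic Markov decision process.** We use the setting of [1]. An MDP has horizon $H$, rewards in $[0,1]$, and episode returns in $[0,R]$. For a policy $\pi$, let $J(\pi)$ be its expected return, and let $d^\pi$ be the law of the state at a uniformly random step of its rollout. The expert is $\pi^E$, and $\mathrm{gap}(\pi)=J(\pi^E)-J(\pi)$. The instance is *$\mu$-recoverable* if $V_h^{\pi^E}(s)-Q_h^{\pi^E}(s,a)\le\mu$ for all $h,s,a$. (This is the sign appropriate to rewards.)

**Assumption 1 (Deterministic realizability).** The class $\mathcal B$ consists of at most $B$ deterministic stationary policies and contains $\pi^E$.

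A learner who knows that the expert is deterministic can always delete the stochastic members of its class.

**Additional policy-related notation.** A *mistake* is an action different from the expert's, and $\pi$ *errs* at $s$ if $\pi(s)\ne\pi^E(s)$. For nonempty $\mathcal U\subseteq\mathcal B$, the *each-step mixture* $\bar\pi_{\mathcal U}$ follows a fresh uniform member of $\mathcal U$ at each step. Let $\mathrm{err}_{\mathcal U}(s)$ be the fraction of $\mathcal U$ that errs at $s$, and let $\mathrm{err}(\mathcal U)$ be its mean under $d^{\bar\pi_{\mathcal U}}$. The performance difference lemma [6] gives

$$\mathrm{gap}(\bar\pi_{\mathcal U})\le\mu H\,\mathrm{err}(\mathcal U).\tag{1}$$

**Behavior Cloning and Stagger.** The analysis in [1] runs Stagger with exponential weights on the log loss. Under Assumption 1, these weights are uniform on the policies consistent with the data, which gives Algorithm 1.

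> **Algorithm 1: Stagger with exponential weights [1]**
>
> Set $\mathcal V_0=\mathcal B$. For $t=0,1,2,\dots$:
> 1. Roll out $\pi_t=\bar\pi_{\mathcal V_t}$, and let $s$ be the state at a uniformly random step.
> 2. Query $\pi^E(s)$, and set $\mathcal V_{t+1}=\{\pi\in\mathcal V_t:\pi(s)=\pi^E(s)\}$.

The *last iterate* after $n$ annotations is $\pi_n$. We compare it with two known guarantees.

**Theorem 1 ([2, Corollary 2.1]).** With probability $1-\delta$, BC on $N_{\rm off}$ expert trajectories has gap $O(R\log(B/\delta)/N_{\rm off})$.

**Theorem 2 ([1]).** With probability $1-\delta$, the uniform first-step mixture of $\pi_0,\dots,\pi_{n-1}$ has gap at most $\mu H(\log B+2\log(1/\delta))/n$.

If an interactive annotation costs $C\ge1$ times as much as an offline one, then $n$ queries cost as much as $Cn/H$ trajectories. The mixture therefore has the better guarantee when $C\ll R/\mu$.

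## 3 Last-Iterate Guarantees with State-wise Annotation

### 3.1 Every Iterate Matches Behavior Cloning

We begin with a guarantee that does not use recoverability.

**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $n\ge1$,

$$\mathrm{gap}(\pi_n)\le\frac{2RH\log(2B/\delta)}{n}.$$

The proof (Appendix A) observes that only about $H\log B$ training episodes contain a mistake. The remaining episodes are expert trajectories, and their annotations serve as offline data.

### 3.2 Recoverability Enables an $H^{3/2}$ Rate

**Theorem 4.** There is an absolute constant $c_0$ with the following property. Suppose Assumption 1 holds and the instance is $\mu$-recoverable. Let $n\ge2$ and $\lambda=\log(Bn)$. If $n\ge c_0H\lambda^2\log^2n$, then

$$\mathbb E[\mathrm{gap}(\pi_n)]=O\left(\frac{\mu H^{3/2}\lambda^{5/2}\log n}{n}\right).$$

Theorem 4 shows that, up to logarithms, the last iterate has a better guarantee than BC at equal cost when

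$$C\ll\frac{R}{\mu\sqrt{H\log^3B}}.\tag{2}$$

We now sketch the proof, which is in Appendix B. The expected errors of all iterates sum to at most $\log B$. So $\pi_n$ can be unusually bad only if the learning curve has a narrow peak at $n$. The MDP can sense the round number only through the learner's mistakes, and the whole run contains only about $H\log B$ of them.

To use this, we make about $n/\lambda$ rounds optional and let a coin decide whether each takes place. We show that the run can be simulated while reading only $K=\tilde O(H\lambda)$ of the coins. Reading $K$ coins cannot reliably detect a bias of order $1/\sqrt K$, yet such a bias changes the number of rounds by about $n/(\lambda\sqrt K)$. Any peak is at least this wide, so its height is $O(\lambda^2\sqrt K/n)$.

## 4 The Price of Not Averaging

### 4.1 A Matching Lower Bound

**Theorem 5.** There is an absolute constant $c_1$ with the following property. Let $H\ge c_1$, $\log B\ge c_1\log^2H$, $0<\mu\le1$, and $\mu\le R\le\mu H$. Suppose that $n\ge H\log^2B$, or that $\log B\ge H$ and $n\ge H\log B$. Then there is a finite $\mu$-recoverable instance with three actions and returns in $[0,R]$, satisfying Assumption 1, on which, with probability at least $1/2$,

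$$\mathrm{gap}(\pi_n)=\Omega\left(\frac{H\log B}{n\log^4H}\cdot\min\left\{R,\ \mu\sqrt{H\log^3B}\right\}\right).$$

The range $R\le\mu H$ is the relevant one, since no policy has gap above $\mu H$. Combining Theorem 5 with Theorem 3 (at $\delta=1/n$) and Theorem 4 gives our main result.

**Corollary 6.** When the parameters satisfy the conditions of Theorems 4 and 5, the worst-case value of $\mathbb E[\mathrm{gap}(\pi_n)]$ is

$$\tilde\Theta\left(\frac{H\log B}{n}\cdot\min\left\{R,\ \mu\sqrt{H\log^3B}\right\}\right).$$

Thus (2) is the correct threshold for the last iterate. When $\log B\ge H^{1/3}$, no cost ratio $C\ge1$ satisfies it. For example, take $\mu=1$, $R=H$, $\log B\ge H$ and $n=\lceil H\log B\rceil$. The mixture is then within $O(1)$ of the expert, while the last iterate can lose $\Omega(H/\log^4H)$.

**The MDP construction.** The instance, given in Appendix C, has four ingredients.

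- **Clocks.** A clock is a coordinate of the policy with many wrong values. Annotations at its *tick* states delete these values at a steady rate, so the log-odds of the other values grow almost linearly in time.
- **Probes.** At a probe state, the *kind* of mistake reveals the clock's log-odds. *Whether* a mistake occurs depends on a separate coordinate. The MDP can therefore read a clock, and an annotation at a probe does not disturb it.
- **A relay.** A sequential test on the first clock locates round $n$ within about $n/\log^2B$ rounds. It then starts a second clock, which starts a faster one, and so on. Sampling noise limits the final precision to about $n/\sqrt{H\log^3B}$ rounds. (When $\log B>H^{1/3}$, we use $H^{1/3}$ in its place here.)
- **A trap.** The last clock opens a region where the learner has $\Omega(\log B)$ unknown bits. The region opens too close to round $n$ for them to be learned.

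### 4.2 Thinned Stagger: Algorithm and Analysis

The construction depends on the learner's pace being predictable. *Thinned Stagger* draws $q\sim\mathrm{Unif}[1/2,1]$ once. It then runs Algorithm 1, but in each round it performs the update only with probability $q$.

**Proposition 7.** Under Assumption 1 and $\mu$-recoverability, for every $n$, the policy held by Thinned Stagger after $n$ rounds has expected gap at most $2\mu H\log B/(n+1)$.

This is the classical random-stopping conversion [13], arranged so that the learner stores no past policies and need not know $n$.

## 5 Related Work

**Imitation learning with interactive demonstrations.** DAgger [3] guarantees that some iterate is good. The analyses in [1, 2], and the recent minimax results for noisy experts in [7], return mixtures over rounds. Other recent work identifies benefits of interaction under label noise [8], value realizability [9], and misspecification [10]. Our Lemma 8 is the usual potential argument behind Theorem 2. Lemma 9 uses a first-deviation coupling similar to the symmetric evaluation lemma of [1].

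**Last-iterate guarantees.** The closest work is that of Cheng and Boots [4], who posed the last-policy question for value aggregation. They assume strongly convex losses whose gradients are Lipschitz in the data-collecting policy. They obtain a tight rate $N^{2(\theta-1)}$ after $N$ iterations, where $\theta$ is a stability constant, and they show divergence for $\theta>1$. Lee et al. [5] prove dynamic regret bounds under related conditions. We assume no convexity or stability, and we determine the dependence on $H$, $B$, $R$ and $\mu$. Gaps between last and averaged iterates are also known in optimization [11, 12].

**Random restrictions and the coin problem.** The proof of Theorem 4 borrows a strategy from circuit complexity. A random restriction collapses a function to a shallow decision tree [14], and this limits its ability to detect a biased coin [15]. The square-root dependence on depth is the phenomenon behind the O'Donnell–Servedio inequality [16]. Our new step is the collapse of an adaptive training run (Lemma 10). The first clock in our lower bound is read by a sequential test in the spirit of Wald [17].

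## 6 Conclusion

Averaging matters for Stagger. Without it, the worst-case guarantee deteriorates by a factor $\min\{R/\mu,\sqrt{H\log^3B}\}$, up to logarithms. Randomizing the learner's pace removes this factor in expectation.

**Limitations.** Our results concern exponential weights over deterministic policies, and do not cover the neural learners used in the experiments of [1]. Theorem 4 requires a burn-in, and we do not determine the rate for every smaller $n$. The hard instance is very large and is tailored to $n$. Some tailoring is unavoidable, because on any one instance most iterates are good.

## A Proofs for Theorem 3 and Proposition 7

Write $\lambda_\delta=\log(2B/\delta)$.

**Lemma 8.** (a) $\sum_{t\ge0}\mathbb E[\mathrm{err}(\mathcal V_t)]\le\log B$.

(b) With probability at least $1-\delta$, for all $m\ge1$ and all $\pi\in\mathcal V_m$,

$$\sum_{t<m}\mathrm{err}(\mathcal V_t)\le\lambda_\delta,\qquad\sum_{t<m}\mathbb P_{s\sim d^{\pi_t}}(\pi\text{ errs at }s)\le\lambda_\delta.\tag{3}$$

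*Proof.* Given the first $t$ rounds, the mean of $|\mathcal V_{t+1}|$ is $|\mathcal V_t|(1-\mathrm{err}(\mathcal V_t))$. Hence $|\mathcal V_m|\exp(\sum_{t<m}\mathrm{err}(\mathcal V_t))$ is a nonnegative supermartingale with initial value at most $B$. Since $|\mathcal V_m|\ge1$, Jensen's inequality gives (a). Ville's maximal inequality gives the first bound in (3) with probability $1-\delta/2$.

For fixed $\pi$, multiply $\mathbb 1\{\pi\in\mathcal V_m\}$ by the exponential of the second sum in (3). This is a nonnegative supermartingale with initial value $1$. Apply Ville's inequality at level $2B/\delta$ and take a union bound over $\pi$. ∎

**Seeds.** Fix $m$. A *seed* $\xi$ holds the randomness of one round and has the following independent parts:

- the randomness of the initial state and of each transition;
- a uniform query step $h^*\in[H]$;
- for each $h\in[H]$, an infinite *list* of i.i.d. uniform members of $\mathcal B$;
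- a uniform index $I\in\{0,\dots,m-1\}$, used only in the analysis.

To roll out $\mathcal U$ on $\xi$, follow at step $h$ the first entry of list $h$ that lies in $\mathcal U$. This is a rollout of $\bar\pi_{\mathcal U}$. Let $s^E_{1:H}(\xi)$ be the expert's path on $\xi$, and let $z(\xi)=s^E_{h^*}(\xi)$. Given the first $m$ rounds, call $\xi$ *blocked* if the rollout of $\mathcal V_I$ on $\xi$ contains a mistake.

**Lemma 9.** Fix $m$ rounds for which (3) holds. For a fresh seed $\xi$ and every $\pi\in\mathcal V_m$,

$$\mathbb P(\xi\text{ is blocked})\le H\lambda_\delta/m,\qquad\mathbb P(\xi\text{ is not blocked and }\pi\text{ errs at }z(\xi))\le\lambda_\delta/m.$$

*Proof.* A rollout of $\mathcal V_t$ makes $H\,\mathrm{err}(\mathcal V_t)$ mistakes in expectation, which gives the first bound. The state at step $h^*$ of the rollout of $\mathcal V_I$ has law $\frac1m\sum_{t<m}d^{\pi_t}$. It equals $z(\xi)$ when $\xi$ is not blocked, which gives the second bound. ∎

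*Proof of Theorem 3.* Work on the event of Lemma 8(b), and take $m=n$. Roll out $\pi_n$ using the environment randomness of a fresh seed, but with policy draws independent of that seed. The rollout contains a mistake only if, for some $h$, the $h$-th draw errs at $s^E_h$. By Lemma 9 and the uniformity of $h^*$, this has probability at most $H\lambda_\delta/n+H\lambda_\delta/n$. Otherwise the trajectory is the expert's. Since returns lie in $[0,R]$, the bound follows. ∎

*Proof of Proposition 7.* The policy after $n$ rounds is distributed as $\pi_N$, where $N\sim\mathrm{Bin}(n,q)$ is independent of Algorithm 1. For $0\le j\le n$ we have

$$\int_0^1\binom njq^j(1-q)^{n-j}\,dq=\frac1{n+1}.\tag{4}$$

Thus $\mathbb P(N=j)\le2/(n+1)$. Now apply (1) and Lemma 8(a). ∎

## B Proof for Theorem 4

Let $m=\lceil n/2\rceil$ and $\delta=n^{-2}$, so that $\lambda_\delta/m\le\kappa:=6\lambda/n$. Histories of length $m$ that violate (3) contribute at most $n^{-2}$ to $\mathbb E[\mathrm{err}(\mathcal V_n)]$. We condition throughout on a history that satisfies (3).

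Let $\eta_N$ be the conditional mean of $\mathrm{err}(\mathcal V_{m+N})$. Lemma 8(a), applied to the class $\mathcal V_m$, gives $\sum_N\eta_N\le\log B$. Our goal is to bound $\eta_{n-m}$. Set

$$a=\left\lfloor\frac n{600\lambda}\right\rfloor,\qquad T=n-m+a,\qquad L=\lceil24\log n\rceil,\qquad K=\lceil c_2H\lambda\log^2n\rceil,$$

where $c_2$ is a large absolute constant. Choose $c_0$ large enough that $a\ge2K$.

### B.1 Making Rounds Optional

Consider *slots* $1,\dots,T+1$ with independent seeds $\xi_t$. Each slot $t\le T$ is independently *optional* with probability $2a/T\le1/2$. All other slots, including $T+1$, are *mandatory*. Each optional slot has an independent coin $x_t\sim\mathrm{Bernoulli}(q)$ and is skipped if $x_t=0$. We write $\mathbb P_q$ for this law.

Starting from $\mathcal V_m$, run one round of Stagger in each slot that is not skipped. Let $F$ indicate a mistake at the query step of slot $T+1$. Given the slot types and coins, $F$ has mean $\eta_N$, where $N$ counts the unskipped slots in $[T]$.

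Let $\omega$ consist of all slot types and seeds. By Chernoff's bound, the number of optional slots lies in $[a,4a]$ with probability $1-O(n^{-5})$.

**Lemma 10 (Shallow simulation).** For each $\omega$ there is a decision tree of depth at most $K$ in the coins, with output $\tilde F\in\{0,1\}$, such that $\mathbb P_q(F\ne\tilde F)=O(n^{-5})$ for every $q\in[1/4,3/4]$.

*Proof of Theorem 4.* We may set $\tilde F=0$ whenever there are fewer than $a$ optional slots.

**First**, we pass from a fixed number of rounds to fair coins. Under $\mathbb P_{1/2}$, the number $X$ of skipped slots is $\mathrm{Bin}(T,a/T)$. It has mode $a$ and variance at most $a$, so $\mathbb P_{1/2}(X=a)=\Omega(a^{-1/2})$.

Given $\omega$ and a leaf with output $1$, at least $a-K\ge a/2$ fair coins remain unread. So $X=a$ has conditional probability $O(a^{-1/2})$. Therefore

$$\eta_{n-m}=\mathbb P_{1/2}(F=1\mid X=a)=O\big(\mathbb P_{1/2}(\tilde F=1)+n^{-4}\big).\tag{5}$$

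**Next**, we randomize the bias. Let $\bar{\mathbb P}$ be the law obtained from $q=\frac12+y$, with $y$ uniform on $|y|\le1/(2\sqrt K)$. Fix $\omega$ and a leaf of depth $k\le K$. Its probabilities under the biases $\frac12+y$ and $\frac12-y$ have product $(\frac14-y^2)^k$. By the AM–GM inequality, their average is at least $2^{-k}(1-1/K)^{K/2}\ge2^{-k}/2$. Summing over leaves gives

$$\mathbb P_{1/2}(\tilde F=1)\le2\bar{\mathbb P}(\tilde F=1).\tag{6}$$

**Finally**, condition on slot types with at least $a$ optional slots. The density of $q$ is $\sqrt K$. By (4), every value of $N$ therefore has probability at most $\sqrt K/a$, and

$$\bar{\mathbb P}(\tilde F=1)\le\frac{\sqrt K}{a}\sum_N\eta_N+O(n^{-5})\le\frac{\sqrt K\log B}{a}+O(n^{-5}).\tag{7}$$

Equations (5)–(7) give $\eta_{n-m}=O(\sqrt H\lambda^{5/2}\log n/n)$. The theorem follows from (1). ∎

### B.2 Proof of Lemma 10

**The simulator.** The simulator maintains a *pool* $\mathcal W$, consisting of the members of $\mathcal V_m$ consistent with the annotations it has *recorded*. It sees the seeds of mandatory slots when it reaches them.

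It learns about an optional slot $j$ only through *tests* of the form "is $x_j=1$ and $\xi_j\in E$?". The slot is *hidden* until some test is answered yes. It is then *discovered*, and $\xi_j$ is disclosed.

For a set $S$ of states, $\mathrm{Search}(S)$ tests the earlier hidden slots in order, with $E=\{\xi:z(\xi)\in S\}$. At the first yes, it records the annotation of $z(\xi_j)$ and stops.

Slot $t$ is processed as follows.

1. *Cleaning.* Call $\mathrm{Search}(\{s:\mathrm{err}_{\mathcal W}(s)\ge1/L\})$ with the current pool, repeatedly, until a call finds nothing. Let $\mathcal W_t$ be the resulting pool. The step-$h$ *candidates* of a seed are the first $L$ entries of its list $h$ that lie in $\mathcal W_t$. The seed is *quiet* if, for every $h$, no step-$h$ candidate errs at $s_h^E$.
2. *Screening.* Observe the type of slot $t$. If it is optional, test it with $E=\{\text{blocked or not quiet}\}$. If the answer is no, go to the next slot.
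3. *Lazy rollout.* Roll out on $\xi_t$. If no step-$h$ candidate errs at the current state, play the expert's action. Otherwise raise an *alarm* and examine the candidates in order. Accept a candidate $\pi$ if it lies in the current pool and $\mathrm{Search}(\{s:\pi\text{ errs at }s\})$ finds nothing. Follow the first accepted candidate, or the expert if there is none. After the episode, record the annotation at step $h^*$.

The simulator outputs whether slot $T+1$ has a mistake at its query step. Let $\mathcal W_{T+2}$ be its final pool.

**Correctness.** After the cleaning step of slot $t$, define

$$\mathcal U_t=\{\pi\in\mathcal W_t:\pi\text{ does not err at }z(\xi_j)\text{ for any hidden }j<t\text{ with }x_j=1\}.$$

A discovery by Search only changes an annotation from hidden to recorded. So, throughout slot $t$, an examined candidate is accepted exactly when it lies in $\mathcal U_t$.

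Call slot $t$ *faithful* if at each step some candidate of $\xi_t$ lies in $\mathcal U_t$. Suppose all slots are faithful. We show by induction that $\mathcal U_t$ is the true version space before slot $t$.

If this holds for $t$, then faithfulness and $\mathcal U_t\subseteq\mathcal W_t$ imply that the true rollout follows, at each step, the first candidate in $\mathcal U_t$. It therefore coincides with the lazy rollout. An unskipped slot that stays hidden after screening is quiet, so its true rollout is the expert's path and its annotation is at $z(\xi_t)$. A skipped slot changes nothing. This completes the induction, and the simulator outputs $F$.

**All slots are faithful with high probability.** Condition on everything the simulator has seen by the end of the cleaning step of slot $t$. Suppose there have been at most $4a$ optional slots so far.

Each test concerns a single slot and is determined by previous observations. Hence the pairs $(x_j,\xi_j)$ of the hidden slots are conditionally independent. Each has its original law, conditioned to avoid $\{x_j=1,\ \xi_j\in E_j\}$, where $E_j$ is the union of the sets tested on slot $j$. This conditioning event has probability at least $1-q$. The set $E_j$ contains all blocked seeds, and all seeds with $\mathrm{err}_{\mathcal W_t}(z(\xi))\ge1/L$.

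It follows that the variables $X_j=x_j\,\mathrm{err}_{\mathcal W_t}(z(\xi_j))$, for hidden $j$, are conditionally independent and lie in $[0,1/L]$. By Lemma 9, each has conditional mean at most $\frac q{1-q}\kappa\le3\kappa$. Their total mean is at most $12a\kappa\le1/8$. Using $e^y\le1+(e-1)y$ on $[0,1]$,

$$\mathbb P\Big(\sum_jX_j>\tfrac12\Big)\le\exp\left(\frac{(e-1)L}8-\frac L2\right)\le e^{-L/4}\le n^{-6}.$$

Outside this event, $|\mathcal U_t|/|\mathcal W_t|\ge1-\sum_jX_j\ge1/2$. Given all earlier slots, the candidates of $\xi_t$ are i.i.d. uniform on $\mathcal W_t$. So slot $t$ is then unfaithful with probability at most $H2^{-L}\le n^{-6}$. By a union bound, all slots are faithful with probability $1-O(n^{-5})$.

**There are few alarms.** Let $\mathcal G_t$ be generated by the types, seeds and coins of the slots before $t$. It determines $\mathcal W_t$ and $\mathcal U_t$. Together with $\xi_t$, these determine the lazy rollout, whether or not it is executed.

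Let $\alpha_t\le H$ be the number of alarms in this rollout, and let $\beta_t=\mathbb E[\mathrm{err}_{\mathcal W_t}(s_{h^*})\mid\mathcal G_t]$, where $s_{h^*}$ is its query state. The state at step $h$ is independent of list $h$. Moreover, slot $t$ is mandatory with probability at least $1/2$, independently of $\xi_t$. Hence

$$\mathbb E[\alpha_t\mid\mathcal G_t]\le LH\beta_t,\qquad\mathbb E\big[|\mathcal W_{t+1}|\ \big|\ \mathcal G_t\big]\le|\mathcal W_t|(1-\beta_t/2).$$

As in Lemma 8, the second inequality gives $\sum_t\beta_t\le2\log(Bn^5)\le10\lambda$ with probability $1-n^{-5}$. The first makes $\exp(\sum_t(\alpha_t/H-2L\beta_t))$ a supermartingale. Therefore $\sum_t\alpha_t=O(HL\lambda)$ with probability $1-2n^{-5}$.

**There are few discoveries.** Discoveries have four sources.

- Each discovery during cleaning multiplies $|\mathcal W|$ by at most $1-1/L$. There are at most $L\log B$ of them.
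- The number of optional slots with blocked seeds is binomial with mean at most $2aH\kappa\le H$. It is $O(H+\log n)$ with probability $1-n^{-5}$.
- A slot discovered in screening because it is not quiet raises an alarm, since its lazy rollout follows the expert's path until its first alarm.
- Each alarm leads to at most $L$ discoveries.

So with probability $1-O(n^{-5})$ there are $O(HL^2\lambda)$ discoveries. This is at most $K/8$ when $c_2$ is large.

**The tree.** Fix $\omega$. A test needs to read $x_j$ only if $\xi_j\in E$ and $x_j$ has not been read before. This makes the simulator a decision tree in the coins, in which every read that returns $1$ is a discovery. The tree does not depend on $q$.

Each read returns $1$ with probability $q\ge1/4$. By Chernoff's bound, the probability of making $K$ reads with at most $K/8$ ones among them is at most $e^{-K/32}\le n^{-5}$. We truncate the tree at depth $K$ and output $0$ at truncated branches. This gives $\tilde F$. ∎

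## C Proof for Theorem 5

Throughout, $H$ exceeds a sufficiently large absolute constant.

### C.1 The MDP and the Policy Class

**Specification of parameters.** Let $\Lambda=\lceil20\log H\rceil$, $\zeta=H^{-10}$ and $D=\lfloor(\log B)/4\rfloor$. Let $k$ be the largest power of two with $k\le\min\{D,H^{1/3}\}$. Define

$$G=\sqrt{Hk^3},\qquad p=\frac{HD}{n\Lambda^2},\qquad\varepsilon=\frac{n\Lambda^2}{G},\qquad u_j=\frac{n}{2^jk^2},\qquad r=\left\lfloor\min\left\{\frac R\mu,\frac G{\Lambda^2}\right\}\right\rfloor.$$

Here $u_j$ is the time scale of clock $j$, and $\varepsilon$ is the tolerated timing noise. Let $M$ be the largest integer with $u_M\ge\Lambda\varepsilon$. Since $u_0/\varepsilon=\sqrt{H/k}/\Lambda^2$, we have $1\le M+1\le\Lambda/12$.

Either hypothesis on $n$ gives $n\ge HD$ and $n^2\ge H^2Dk^3$. Since $G\le H$, we also have

$$(M+1)p\le\tfrac12,\qquad1\le r\le H/2,\qquad\varepsilon\ge n\Lambda^2/H\ge1+3n\zeta.$$

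**Policy class.** For $j=0,\dots,M$, let $Y_j$ and $Z_j$ be disjoint finite sets, whose sizes are fixed below. A policy is indexed by $b,c\in\{0,1\}^D$ and by values $y_j\in Y_j\cup Z_j$. A state consists of a *view* and some bookkeeping, namely the step number and the episode's history. Policies depend only on the view, and the actions are $\{0,1,2\}$.

| View | Action |
|---|---|
| idle | $0$ |
| $\mathrm{tick}(j,S)$, for $S\subseteq Y_j\cup Z_j$ | $1$ if $y_j\in S$, and $0$ otherwise |
| $\mathrm{probe}(j,i)$, for $i\in[D]$ | $0$ if $b_i=0$; otherwise $1$ if $y_j\in Y_j$, and $2$ if $y_j\in Z_j$ |
| $\mathrm{trap}(i)$, for $i\in[D]$ | $c_i$ |

Distinct indices give distinct policies. The expert has $b=c=0$ and $y_j\in Z_j$ for all $j$.

Whenever the MDP shows a probe or a trap, $i$ is fresh and uniform. Whenever it shows a tick of clock $j$, the set $S$ is a fresh random subset of $Y_j$, containing each element independently with probability $1-e^{-\gamma_j}$. The expert thus plays $0$ at every reachable state.

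**Reading a clock.** To read clock $j$, the MDP shows successive views $\mathrm{probe}(j,i)$. Each nonzero action is an *outcome*.

- For $j\ge1$, the reading takes one outcome and succeeds if it is $2$.
- For $j=0$, it runs tests $l=0,1,\dots,\log_2k$ in order. Test $l$ takes $50\Lambda4^l$ outcomes, and passes if the fraction of $2$'s is at least $\frac12-2^{-l}/10$. The reading stops at the first failed test, and succeeds if all tests pass.

**Transition dynamics.** An episode has *mode* $j$ with probability $p$, for each $j=0,\dots,M$. With the remaining probability $\rho_0=1-(M+1)p$, all its steps show ticks of clock $0$.

In mode $j$, the MDP first reads clock $j$. A reading that is unfinished after $\lfloor H/2\rfloor$ steps fails. If the reading succeeds and $j<M$, the last $\lceil H/2\rceil$ steps show ticks of clock $j+1$. If it succeeds and $j=M$, the last $r$ steps show traps. All other steps are idle. For $j\ge1$, put $\rho_j=p\lceil H/2\rceil/H\ge p/2$.

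**Reward function.** Each of the last $r$ steps pays $\mu$ for the expert's action. All other rewards are zero. Returns lie in $[0,\mu r]\subseteq[0,R]$. The expert collects every remaining reward from any state, so the instance is $\mu$-recoverable.

**Calibration.** Let $\sigma(x)=1/(1+e^{-x})$. Let $f_j(x)$ be the success probability of reading clock $j$, without the time limit, when outcomes are i.i.d. and equal $2$ with probability $\sigma(x)$. Each $f_j$ is nondecreasing, and $f_j=\sigma$ for $j\ge1$.

We have $\sigma(-y)\le\frac12-y/5$ for $y\in[0,1]$. Hoeffding's inequality therefore gives:

$$\text{test }l\text{ passes with probability }\begin{cases}\ge1-e^{-\Lambda}&\text{if }x\ge0,\\ \le e^{-\Lambda}&\text{if }x\le-2^{-l}.\end{cases}\tag{8}$$

We want clock $j$ to have log-odds about $v_j(t-t_j)$ after $t$ annotations, for $t$ near $t_j$, where

$$v_0=k/n,\quad t_0=n-\tfrac52u_0;\qquad v_j=\Lambda/u_j,\quad t_j=n-3u_j\quad(j\ge1).$$

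Define the ideal success curve $F_j(t)=f_j(v_j(t-t_j))$ for real $t$. By (8) for $j=0$, and by $e^{-\Lambda/2}\le\zeta$ for $j\ge1$,

$$F_j(t)\le\zeta\ \text{ for }t\le n-\tfrac72u_j,\qquad F_j(t)\ge1-\zeta\ \text{ for }t\ge n-\tfrac52u_j.\tag{9}$$

Define the *opening time* $T_j=n-\int_0^nF_j(t)\,dt$, and put $T_{-1}=0$. By (9), $T_j\in[n-4u_j,n-2u_j]$. Finally, set

$$\gamma_j=v_j/\rho_j,\qquad\theta_j=v_j(t_j-T_{j-1}),\qquad|Z_j|=\lceil e^{4\Lambda}\rceil,\qquad|Y_j|=\lceil|Z_j|e^{\theta_j}\rceil.$$

Then $0\le\theta_0\le k\le D$, and $\Lambda\le\theta_j\le5\Lambda$ for $j\ge1$. Hence

$$\log|\mathcal B|\le2D\log2+D+10\Lambda(M+1)\le3D+\Lambda^2\le\log B.$$

### C.2 The Clocks Keep Time

Each annotation constrains at most one coordinate of the policy. A probe sets $b_i=0$, a trap sets $c_i=0$, and a tick removes $S$ from the possible values of $y_j$. The version space therefore remains a product set.

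We analyze a *capped* run, which ignores all probe annotations after the first $\lfloor D/2\rfloor$, and likewise for trap annotations. Appendix C.3 shows that it usually equals the true run.

After $t$ rounds of the capped run, define:

- $N_j(t)$, the number of annotated ticks of clock $j$;
- $x_j(t)$, the logarithm of the ratio of $|Z_j|$ to the number of surviving elements of $Y_j$, which is nondecreasing in $t$ (and $+\infty$ if none survive);
- $g_j(t)$, the probability that a reading of clock $j$ succeeds under the current policy;
- $A_j(t)=\sum_{s=0}^{t-1}g_j(s)$, with the convention $g_{-1}\equiv1$.

Given the past, round $t+1$ annotates a tick of clock $j$ with probability $\rho_jg_{j-1}(t)$.

Because of the cap, each probe gives an outcome with probability at least $1/4$. By the product structure and each-step mixing, the outcomes are i.i.d. and equal $2$ with probability $\sigma(x_j(t))$. A reading needs $O(\Lambda H^{2/3})$ outcomes, so it runs out of time with probability $e^{-\Omega(H)}$. Thus

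$$f_j(x_j(t))-\zeta\le g_j(t)\le f_j(x_j(t)).\tag{10}$$

**Lemma 11 (Small noise).** With probability $1-O(1/\Lambda)$, the following hold for all $j\le M$ and $t\le n$.

(a) If $\gamma_jN_j(t)-\theta_j\le2\Lambda$, then $|x_j(t)-(\gamma_jN_j(t)-\theta_j)|\le v_j\varepsilon$.

(b) If $j=0$ or $A_{j-1}(t)\le5u_0$, then $|N_j(t)/\rho_j-A_{j-1}(t)|\le\varepsilon$.

*Proof.* (a) The sets $S$ at successive annotated ticks of clock $j$ are i.i.d. The surviving fraction of $Y_j$ after $N$ ticks, multiplied by $e^{\gamma_jN}$, is a martingale in $N$ with mean $1$. In the stated range its variance is at most $e^{\gamma_jN}/|Y_j|\le e^{-2\Lambda}$.

By Kolmogorov's maximal inequality for martingales, it stays within $e^{-\Lambda/2}\le\zeta$ of $1$ over that range, with probability $1-e^{-\Lambda}$. Taking logarithms, and accounting for the rounding of $|Y_j|$, gives an error of at most $3\zeta\le1/H\le v_j\varepsilon$.

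(b) The difference is a martingale in $t$. For $j=0$, its variance at time $n$ is

$$n(1-\rho_0)/\rho_0\le HD\le\varepsilon^2/\Lambda^4,$$

where we used $n^2\ge H^2Dk^3$. For $j\ge1$, stop it just before the predictable process $A_{j-1}$ exceeds $5u_0$. The stopped martingale has variance at most

$$\frac{5u_0}{\rho_j}\le\frac{10n^2\Lambda^2}{HDk^2}\le\frac{10\varepsilon^2}{\Lambda^2}.$$

Apply the maximal inequality, and take a union bound over the $M+1\le\Lambda$ clocks. ∎

Put $\varepsilon_j=3(j+1)\varepsilon$. Then $\varepsilon_j\le u_j/4$ for $0\le j\le M$. The next lemma shows that timing errors add along the relay without being amplified.

**Lemma 12 (Relay).** On the event of Lemma 11, for $0\le j\le M$ and integers $t$,

$$F_j(t-\varepsilon_j)-2\zeta\le g_j(t)\le F_j(t+\varepsilon_j)+2\zeta\qquad\text{if }0\le t\le n,\tag{11}$$

$$|A_j(t)-(t-T_j)|\le\varepsilon_j+\varepsilon\qquad\text{if }n-2u_j\le t\le n.\tag{12}$$

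In particular, $A_j(n)\le5u_j$ and $g_j(n)\ge1/2$. Moreover, $x_0(t)\le v_0(t-t_0+\varepsilon_0)$ for all $t\le n$.

*Proof.* We use induction on $j$. Let $t$ be an integer in the window $[n-4u_j,n-2u_j]$. We first claim that

$$|N_j(t)/\rho_j-(t-T_{j-1})|\le\varepsilon_j-\varepsilon.$$

For $j=0$, this follows from Lemma 11(b) and holds for all $t\le n$. For $j\ge1$, we have $t\ge n-2u_{j-1}$ and $A_{j-1}(t)\le5u_0$. The claim then follows from (12) for $j-1$ and Lemma 11(b).

Multiplying by $v_j$ shows that $\gamma_jN_j(t)-\theta_j$ is within $v_j(\varepsilon_j-\varepsilon)$ of $v_j(t-t_j)$. In particular, it is at most $2\Lambda$. Lemma 11(a) now gives

$$|x_j(t)-v_j(t-t_j)|\le v_j\varepsilon_j.$$

For $j=0$, this again holds for all $t\le n$. Together with (10) and the monotonicity of $f_j$, it proves (11) inside the window.

By (9), $f_j(x_j(t))$ is at most $\zeta$ at the first integer of the window, and at least $1-\zeta$ at the last. Since $x_j$ is nondecreasing, $g_j\le\zeta$ before the window and $g_j\ge1-2\zeta$ after it. With (9), this proves (11) outside the window.

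For any nondecreasing $F:\mathbb R\to[0,1]$ and any shift $y$,

$$\Big|\sum_{s=0}^{t-1}F(s+y)-\int_0^tF\Big|\le|y|+1.$$

For $t\ge n-2u_j$, equation (9) also gives $|\int_0^tF_j-(t-T_j)|\le n\zeta$. Summing (11) therefore gives (12), with error at most $\varepsilon_j+1+3n\zeta\le\varepsilon_j+\varepsilon$. The bounds on $A_j(n)$ and $g_j(n)$ follow by taking $t=n$. ∎

### C.3 The Trap Is Open and Unlearned at Round $n$

**Lemma 13.** With probability $1-O(1/\Lambda)$, the first $n$ rounds of the capped run annotate at most $D/2$ probes and at most $D/2$ traps.

*Proof.* On the event of Lemma 11, we bound the sum over rounds of the conditional probability of each kind of annotation.

For traps, Lemma 12 and $u_M<2\Lambda\varepsilon$ bound this sum by

$$\frac{pr}{H}A_M(n)\le\frac{10\,pr\Lambda\varepsilon}{H}\le\frac{10D}{\Lambda}.$$

For probes, consider test $l\ge1$ of clock $0$. By (8), it is reached with probability at most $\zeta$ unless $x_0(t)>-2^{1-l}$. By Lemma 12, the number of such $t<n$ is at most $2^{1-l}n/k+3u_0\le5n/(2^lk)$. Summed over all rounds, the expected number of outcomes required by a reading of clock $0$ is therefore at most

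$$50\Lambda n+\sum_{l=1}^{\log_2k}50\Lambda4^l\left(\frac{5n}{2^lk}+\zeta n\right)=O(\Lambda n).$$

The other clocks add $Mn\le\Lambda n$. Each outcome takes at most four probes in expectation, each mode has probability $p$, and each step is annotated with probability $1/H$. So the sum for probes is $O(p\Lambda n/H)=O(D/\Lambda)$.

Finally, let $I_t$ be adapted indicators with conditional means $p_t$. For any $w\ge0$, the variable $\sum_tI_t\mathbb 1\{\sum_{s\le t}p_s\le w\}$ has mean at most $w$. Markov's inequality gives

$$\mathbb P\Big(\sum_tI_t>D/2\ \text{ and }\ \sum_tp_t\le w\Big)\le2w/D.$$

Apply this to probes and to traps with $w=O(D/\Lambda)$, and add the failure probability of Lemma 11. ∎

*Proof of Theorem 5.* With probability $1-O(1/\Lambda)\ge1/2$, the events of Lemmas 11 and 13 both hold. The capped run then equals the true run. At least half of the bits $c_i$ are unannotated, and $g_M(n)\ge1/2$.

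Thus $\pi_n$ enters the trap with probability at least $p/2$. It then makes a mistake with probability at least $1/4$ at each of the $r$ rewarded steps, so

$$\mathrm{gap}(\pi_n)\ge\frac{\mu pr}8\ge\frac{HD}{16\,n\Lambda^4}\min\{R,\mu G\}.$$

We have $G=\Omega(\min\{H,\sqrt{H\log^3B}\})$ and $R\le\mu H$, which gives the stated bound. ∎
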